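# Sharp rates for the Wasserstein posterior and its linear program

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein posterior (WASP) splits $n$ observations into $K$ subsets of size $m$ and combines the subset posteriors through their barycenter. It is computed by a linear program (LP) that reweights $N$ draws from each subset. We strengthen its consistency theorem to sharp contraction rates that hold for any number of subsets and cover the output of the LP. For a parameter in $\mathbb R^D$, the exact barycenter contracts at rate $n^{-1/2}+m^{-1}$. The LP contracts at rate $n^{-1/2}+m^{-1}+m^{-1/2}K^{-1/D}$ for every $N\ge1$. The previous general rate was $m^{-1/2}\log m$. We find the limit law of the error when the last term dominates. For $K=o(\sqrt n)$, the LP is within $o_P(n^{-1/2})$ of the full posterior if and only if $\log N/\max(1,K^{1-2/D})\to\infty$. After recentering the candidate atoms, $N\to\infty$ suffices. The log likelihood need not be smooth, concave, or correctly specified.

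## 1 Introduction

When a data set is too large for one machine, Bayesian computation can be divided among many. Each machine samples from a posterior based on its own subset, and the samples are merged once at the end. This is worthwhile only if the merged distribution is more accurate than the posterior from a single subset. Ideally, it should agree with the full posterior at the scale of the latter's standard deviation.

Srivastava, Cevher, Tran-Dinh and Dunson [9] merge subset posteriors through their Wasserstein barycenter. Their main result [9, Theorem 3.3] is strong consistency of the exact barycenter. Their algorithm solves a different problem, an LP whose solution must be supported on the pooled draws. Consistency does not say how much is gained by combining subsets, or how much is lost by this restriction on the support.

This article answers both questions. We prove that the LP is strongly consistent, give its contraction rate, and determine how many draws it needs to reproduce the full posterior. The answer changes at dimension three. From there on, the required number of draws is exponential in $K^{1-2/D}$, and no other reweighting of the draws can do better.

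Earlier theory falls into three groups. The first concerns contraction of the exact barycenter. Srivastava, Li and Dunson [10] obtain the single-subset rate $m^{-1/2}\log m$ in regular models. Full-data rates are known for linear models [10] and Gaussian white noise [12]. The second group compares combined and full posteriors. For scalar linear functionals, Li, Srivastava and Dunson [6] obtain error $o_P(m^{-1/2})$, and $o_P(n^{-1/2})$ if the maximum likelihood estimator is unbiased. They assume a concave log likelihood with three derivatives; see [8; 14] for related results with dependent data. The third group concerns discrete barycenters. These are generally not supported on the input atoms [2], and restricting them to those atoms at most doubles the objective [3]. Here the objective is of order $1/m$, so that guarantee cannot detect errors below $m^{-1/2}$. To our knowledge, the rate, limit law, and threshold on $N$ proved below for the LP are new.

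Our results rely on two kinds of assumptions:

(a) The log likelihood is Lipschitz in the parameter, and differentiable in an averaged sense.

(b) Its expectation has a unique, nondegenerate maximum, at which the prior density is positive.

These are stronger than the compactness and Kullback–Leibler conditions listed in [9]. They require less smoothness than [6], but more moments.

Several ingredients come from other work. The mean squared error $n^{-1}+m^{-2}$ is known for averages of smooth convex empirical risk minimizers [17]. For quantile regression, the corresponding rate is known up to logarithms [13]. For smooth concave models, our theorem on the exact barycenter is therefore what [6; 17] would suggest. We use a leave-one-out comparison as in stability theory [4], and the Fourier smoothing arguments of Esseen [5] and Stone [11]. Recentering of subset draws appears in [15; 16].

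## 2 Preliminaries

We fix notation and then define the exact and computed versions of the WASP.

### 2.1 Notations

The Euclidean norm is $|\cdot|$, the closed ball of radius $r$ about the origin is $B_r$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. We write $Pf=\int f\,dP$. Positive constants $c,C$ may change from line to line and never depend on $m,K,N$. The translate of a measure $\gamma$ by a vector $z$ is $\gamma+z$.

### 2.2 Wasserstein distance and barycenter

Let $\mathcal P_2(S)$ be the probability measures on $S\subset\mathbb R^D$ with finite second moment. The distance $W_2(\mu,\nu)$ is the infimum of $\|T-T'\|_2$ over all couplings of $T\sim\mu$ and $T'\sim\nu$. If $\mu^\circ,\nu^\circ$ are the translates with mean zero, then

$$W_2^2(\mu,\nu)=|\operatorname{mean}\mu-\operatorname{mean}\nu|^2+W_2^2(\mu^\circ,\nu^\circ).\tag{1}$$

A *barycenter of $\nu_1,\dots,\nu_K$ over a class $\mathcal C$* is a minimizer of $K^{-1}\sum_kW_2^2(\nu,\nu_k)$ over $\nu\in\mathcal C$ [1]. Our results hold for any measurable choice of minimizer.

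### 2.3 Subset posteriors and the linear program

Let $X_1,\dots,X_n$ be independent with law $P$. Partition them, independently of their values, into $K$ subsets of size $m$, so that $n=Km$. Let $\ell_\theta(x)=\log p(x\mid\theta)$ for $\theta\in\Theta\subset\mathbb R^D$, and let $\pi$ be the prior density. As in [7; 9], the $k$-th subset posterior is

$$\Pi^{(k)}(d\theta)\propto\exp\Big\{K\sum_{i\in\text{subset }k}\ell_\theta(X_i)\Big\}\pi(\theta)\,d\theta .$$

The full posterior $\Pi_n$ is the case $K=1$. The *exact WASP* $\overline\Pi_n$ is the barycenter of the $\Pi^{(k)}$ over $\mathcal P_2(\Theta)$.

Given the data, take independent draws $\theta_{k1},\dots,\theta_{kN}$ from each $\Pi^{(k)}$. Let $\widehat\Pi^{(k)}$ be their empirical measure, and let $\mathcal S$ be the set of all $KN$ draws. The *atomic WASP* $\widehat\Pi_n$ is the barycenter of the $\widehat\Pi^{(k)}$ over $\mathcal P_2(\mathcal S)$. This is the LP in [9, Section 3.2].

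## 3 Contributions and main results

We first analyze the subset posteriors and their exact barycenter. We then prove the main results, which concern the LP.

### 3.1 Wasserstein barycenter for any number of subsets

Let $\Theta$ be compact and contain an open ball $\mathcal U$ centered at $\theta_0$. The following assumptions hold throughout.

**(A1)** $|\ell_\theta-\ell_{\theta'}|\le H|\theta-\theta'|$ on $\Theta$, where $H=H(x)\ge1$ has finite moments of all orders under $P$.

**(A2)** There are vector functions $\dot\ell_\theta$ such that, for all $\theta,\theta'\in\mathcal U$ and $j\ge0$,
$$P\big\{H^j\,|\ell_{\theta'}-\ell_\theta-(\theta'-\theta)^T\dot\ell_\theta|\big\}\le C_j|\theta'-\theta|^2 .$$
The matrix $V=\operatorname{Cov}_P(\dot\ell_{\theta_0})$ is nonsingular.

**(A3)** $M(\theta)=P(\ell_\theta-\ell_{\theta_0})$ is negative for $\theta\ne\theta_0$ and has a Lipschitz Hessian on $\mathcal U$. The matrix $J=-\nabla^2M(\theta_0)$ is positive definite.

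**(A4)** $\pi$ is bounded, and is continuous and positive at $\theta_0$.

In a correctly specified regular model, $J=V$ is the Fisher information. Our first lemma is deterministic.

**Lemma 3.1** *Let $\nu_1,\dots,\nu_K,\mu,\gamma\in\mathcal P_2(\mathbb R^D)$, where $\gamma$ has mean zero. For points $z_1,\dots,z_K$ with average $\bar z$, put*
$$\Delta=\Big\{\frac1K\sum_kW_2^2(\nu_k,\gamma+z_k)\Big\}^{1/2}+W_2(\gamma+\bar z,\mu).$$
*Let $\nu_k'$ be the translate of $\nu_k$ with mean $K^{-1}\sum_l\operatorname{mean}\nu_l$. Then $K^{-1}\sum_kW_2^2(\nu_k',\mu)\le\Delta^2$, and every barycenter $\nu^*$ of the $\nu_k$ over any class $\mathcal C$ satisfies*
$$0\le W_2(\nu^*,\mu)-\inf_{\nu\in\mathcal C}W_2(\nu,\mu)\le2\Delta .$$

Thus the scatter of the centers $z_k$ matters only through their average and through the class $\mathcal C$.

Now consider one subset. Let $L(\theta)=\sum_{i\le m}(\ell_\theta-\ell_{\theta_0})(X_i)$, and let $\hat\theta$ be its lexicographically smallest maximizer.

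**Lemma 3.2** *There is a random variable $\xi\ge1$, with $\|\xi\|_p\le C_p$ for all $p$, such that for all $\theta\in\Theta$ and $\eta\in(0,1]$, with $h=\theta-\hat\theta$,*
$$\Big|L(\theta)-L(\hat\theta)+\frac m2h^TJh\Big|\le\big(\eta+C|\hat\theta-\theta_0|+C|h|\big)m|h|^2+\frac{C_\eta\xi}m,\tag{2}$$
$$L(\theta)-L(\hat\theta)\le-cm|h|^2+C\xi/m.\tag{3}$$

In words, $L$ is quadratic around its maximum down to distances of order $1/m$, even if it has kinks. No logarithm is lost. The next two propositions follow from this.

**Proposition 3.1** *For all $m,K$ and $p\ge1$,*
$$\mathbb E\int|\theta-\hat\theta|^p\,d\Pi^{(1)}\le C_p(n^{-1/2}+m^{-1})^p.$$
*If $K=o(m)$, then $n\,\mathbb EW_2^2\big(\Pi^{(1)},\mathcal N(\hat\theta,(nJ)^{-1})\big)\to0$.*

**Proposition 3.2** *$|\mathbb E\hat\theta-\theta_0|\le C/m$.*

Combining these with Lemma 3.1 gives the result for the exact barycenter. Note that $K=o(m)$ is the same as $K=o(\sqrt n)$.

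**Theorem 3.1** *For all $m$ and $K$,*
$$\mathbb EW_2^2(\overline\Pi_n,\delta_{\theta_0})\le C(n^{-1}+m^{-2}).$$
*If $m\to\infty$, then $W_2(\overline\Pi_n,\delta_{\theta_0})\to0$ almost surely. If $K=o(\sqrt n)$, then $n\,\mathbb EW_2^2(\overline\Pi_n,\Pi_n)\to0$.*

Section 4.2 shows that neither the term $m^{-2}$ nor the condition $K=o(\sqrt n)$ can be improved in general.

### 3.2 Wasserstein barycenter computed by the LP

Define
$$a_n=m^{-1/2}K^{-1/D},\qquad \lambda=\frac{\det J}{(2\pi)^{D/2}\sqrt{\det V}},\qquad E_\tau=\{v:v^TJv\le2\tau\}.$$
The following is our main theorem.

**Theorem 3.2**

*(a) For all $m,K,N\ge1$,*
$$\mathbb EW_2^2(\widehat\Pi_n,\delta_{\theta_0})\le C\Big(\frac1n+\frac1{m^2}+\frac1{mK^{2/D}}\Big).$$
*If $m\to\infty$, then $W_2(\widehat\Pi_n,\delta_{\theta_0})\to0$ almost surely, whatever the sequences $K$ and $N$.*

*(b) Let $D\ge3$, $K\to\infty$, $K=o(m^{D/2})$, and $\log N/K^{1-2/D}\to\tau\in[0,\infty)$. Then, for every $x>0$,*
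$$\Pr\{W_2(\widehat\Pi_n,\delta_{\theta_0})>xa_n\}\to\exp\{-\lambda\operatorname{vol}(B_x+E_\tau)\}.\tag{4}$$
*The same limit holds with $\operatorname{dist}(\theta_0,\mathcal S)$ in place of $W_2(\widehat\Pi_n,\delta_{\theta_0})$. If $\tau=0$, then $\widehat\Pi_n$ puts mass $1-o_P(1)$ on the draws of a single subset.*

The conditions on $D$ and $K$ in (b) describe exactly when the third term in (a) dominates the other two.

To see where this term comes from, note that the subset posteriors have width about $n^{-1/2}$, while their centers are scattered over a region of width $m^{-1/2}$. The nearest of $K$ centers is at distance about $a_n$ from $\theta_0$. Taking $N$ draws extends the reach of a subset by only about $\sqrt{(\log N)/n}$.

Every measure on $\mathcal S$ is at distance at least $\operatorname{dist}(\theta_0,\mathcal S)$ from $\delta_{\theta_0}$. Part (b) therefore shows that the LP is asymptotically optimal among all reweightings of the draws, even those that know $\theta_0$.

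The next theorem determines when the LP gives the same uncertainty quantification as the full posterior.

**Theorem 3.3** *Let $K=o(\sqrt n)$.*

*(a) $\sqrt n\,W_2(\widehat\Pi_n,\Pi_n)\to0$ in probability if and only if*
$$\frac{\log N}{\max(1,K^{1-2/D})}\to\infty .\tag{5}$$

*(b) If $D\ge3$, $K\to\infty$, and $\log N/K^{1-2/D}\to\tau\in[0,\infty)$, then for every $\epsilon>0$,*
$$\Pr\{\sqrt n\,W_2(\widehat\Pi_n,\Pi_n)\le\epsilon\}\to1-\exp\Big\{-\frac{\tau^{D/2}}{\Gamma(1+D/2)}\sqrt{\frac{\det J}{\det V}}\Big\}.$$

The limit in (b) does not depend on $\epsilon$. The LP either reproduces the full posterior or misses it by a diverging number of standard deviations. When $J=V$, the probability of success depends on the model only through $D$. If $D\ge3$ and $N$ is a fixed positive power of $n$, condition (5) allows only $K=o\{(\log n)^{D/(D-2)}\}$ subsets.

The obstruction can be removed without enlarging the LP. Let $b_k$ be the mean of $\widehat\Pi^{(k)}$, let $\bar b=K^{-1}\sum_kb_k$, and put $\mathcal S'=\{\theta_{ki}-b_k+\bar b\}$. Let $\widetilde\Pi_n$ be the barycenter of the $\widehat\Pi^{(k)}$ over $\mathcal P_2(\mathcal S')$.

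**Corollary 3.1** *For all $m,K,N$, we have $\mathbb EW_2^2(\widetilde\Pi_n,\delta_{\theta_0})\le C(n^{-1}+m^{-2})$. If $K=o(\sqrt n)$ and $N\to\infty$, then $n\,\mathbb EW_2^2(\widetilde\Pi_n,\Pi_n)\to0$.*

## 4 Examples

This section illustrates the assumptions and shows that Theorem 3.1 is sharp.

### 4.1 Smooth and nonsmooth likelihoods

The smoothness requirements in (A1)–(A3) hold if $\Theta$ is convex and the first three derivatives of $\ell_\theta$ are bounded by $H$.

They also hold in quantile regression, where $\ell_\theta=-(y-z^T\theta)(\alpha-1\{y<z^T\theta\})$. Suppose that $z$ has all moments and that the conditional density $f(y\mid z)$ is uniformly bounded and uniformly Lipschitz in $y$. Take $H=1+|z|$. With $h=\theta'-\theta$, the remainder in (A2) is at most $|z^Th|\,1\{|y-z^T\theta|\le|z^Th|\}$. Moreover, $\nabla^2M(\theta)=-\mathbb E\{f(z^T\theta\mid z)zz^T\}$.

A nonconcave example is the broken line $y=(z-\theta)_++\mathcal N(0,1)$, with $z$ uniform on $[0,1]$ and $\Theta\subset(0,1)$. Here $H=1+|y|$ and $M''(\theta)=-(1-\theta)+(\theta-\theta_0)_+$.

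### 4.2 Poisson model

**Proposition 4.1** *Let the data be Poisson with mean $e^\theta$, let $\theta_0=0$, and let the prior be uniform on $[-1,1]$. For all large $m$ and all $K$,*
$$-C/m\le\mathbb E(\operatorname{mean}\overline\Pi_n)\le-c/m .$$

Hence $\mathbb EW_2^2(\overline\Pi_n,\delta_0)\ge c/m^2$. Applying the proposition also with $K=1$ gives $n\,\mathbb EW_2^2(\overline\Pi_n,\Pi_n)\ge n(c/m-C/n)_+^2$. This tends to zero only if $K=o(\sqrt n)$.

## 5 Discussion

We have separated the error of the computed WASP into sampling variability $n^{-1/2}$, subset bias $m^{-1}$, and a support error $m^{-1/2}K^{-1/D}$. The last is unavoidable for methods that reweight the pooled draws, unless $\log N$ is at least of order $K^{1-2/D}$. This lower bound does not apply to methods that create new atoms, such as quantile averaging [6], the grid in [10], or Corollary 3.1.

The proofs of Theorem 3.2(a) and of the lower bound in (4) use only the marginal law of each draw and independence between subsets. They therefore cover stationary Markov chain samplers. Growing dimension, and the nonregular or non-identically distributed models allowed in [10], are not treated here.

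## References

[1] Agueh, M. and G. Carlier (2011). Barycenters in the Wasserstein space. *SIAM J. Math. Anal. 43*, 904–924.

[2] Anderes, E., S. Borgwardt, and J. Miller (2016). Discrete Wasserstein barycenters: optimal transport for discrete data. *Math. Methods Oper. Res. 84*, 389–409.

[3] Borgwardt, S. (2022). An LP-based, strongly-polynomial 2-approximation algorithm for sparse Wasserstein barycenters. *Operational Research 22*, 1511–1551.

[4] Bousquet, O. and A. Elisseeff (2002). Stability and generalization. *JMLR 2*, 499–526.

[5] Esseen, C. G. (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete 5*, 210–216.

[6] Li, C., S. Srivastava, and D. B. Dunson (2017). Simple, scalable and accurate posterior interval estimation. *Biometrika 104*, 665–680.

[7] Minsker, S., S. Srivastava, L. Lin, and D. B. Dunson (2014). Scalable and robust Bayesian inference via the median posterior. *ICML*.

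[8] Ou, R., D. Sen, and D. B. Dunson (2021). Scalable Bayesian inference for time series via divide-and-conquer. arXiv:2106.11043.

[9] Srivastava, S., V. Cevher, Q. Tran-Dinh, and D. B. Dunson (2015). WASP: Scalable Bayes via barycenters of subset posteriors. *AISTATS*.

[10] Srivastava, S., C. Li, and D. B. Dunson (2018). Scalable Bayes via barycenter in Wasserstein space. *JMLR 19*(8).

[11] Stone, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist. 36*, 546–551.

[12] Szabó, B. and H. van Zanten (2019). An asymptotic analysis of distributed nonparametric methods. *JMLR 20*(87).

[13] Volgushev, S., S.-K. Chao, and G. Cheng (2019). Distributed inference for quantile regression processes. *Ann. Statist. 47*, 1634–1662.

[14] Wang, C. and S. Srivastava (2021). Divide-and-conquer Bayesian inference in hidden Markov models. arXiv:2105.14395.

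[15] Wu, C. and C. P. Robert (2017). Average of recentered parallel MCMC for big data. arXiv:1706.04780.

[16] Xue, J. and F. Liang (2019). Double-parallel Monte Carlo for Bayesian analysis of big data. *Stat. Comput. 29*, 23–32.

[17] Zhang, Y., J. C. Duchi, and M. J. Wainwright (2013). Communication-efficient algorithms for statistical optimization. *JMLR 14*, 3321–3363.

## Supplementary material: proofs

Take $\theta_0=0$. The stated upper bounds are trivial for bounded $m$, so we assume $m$ is large. Fix $\rho>0$, small enough in terms of the model and prior. In particular, $B_{20\rho}\subset\mathcal U$ and $\pi$ is bounded below on $B_{2\rho}$. Put $r_j=2^j/m$ for those $j\ge0$ with $r_j\le\rho$.

Call a nonnegative random variable *moderate* if each of its moments is bounded uniformly in $m$ and in any other indices. Call it *split* if it is at most the sum of two moderate variables, one depending only on the first $\lfloor m/2\rfloor$ observations and the other only on the rest. An event is *negligible* if its probability is $O(m^{-p})$ for every $p$.

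We use two standard inequalities.

- **Rosenthal.** For centered i.i.d. variables and $p\ge2$, $\|\sum_{i\le m}Y_i\|_p\le C_p(\sqrt m\|Y_1\|_2+m^{1/p}\|Y_1\|_p)$.
- **Kolmogorov.** If a continuous process on $B_r$ satisfies $Y(0)=0$ and $\|Y(h)-Y(h')\|_p\le\sigma|h-h'|$ with $p>D$, then $\|\sup|Y|\|_p\le C_p\sigma r$.

Taking difference quotients in (A1) and (A2) gives, for $t,u\in B_{6\rho}$,
$$|\dot\ell_t|\le H\ \text{a.s.},\qquad P\dot\ell_t=\nabla M(t),\qquad P(H^j|\dot\ell_t-\dot\ell_u|)\le C_j|t-u|.\tag{6}$$
For the last bound, expand $\ell_{t+re}-\ell_t$ once about $t$ and once about $u$, with $r=|t-u|$ and $e$ a coordinate vector.

### S.1 Estimates at a fixed point

Put $G(t)=\sum_{i\le m}\dot\ell_t(X_i)$ and $G=G(0)$. Define
$$\mathcal R_t(h)=L(t+h)-L(t)-h^TG(t)-m\{M(t+h)-M(t)-h^T\nabla M(t)\},$$
$$A(t,r)=\sup_{|h|\le4r}|\mathcal R_t(h)|\big/(\sqrt m\,r^{3/2}).$$

**Lemma S.1**

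*(a) There is a moderate $\zeta$ with $-\zeta-Cm|\theta|^2\le L(\theta)\le\zeta-cm|\theta|^2$ on $\Theta$.*

*(b) $A(t,r)$ is split, uniformly in $|t|\le2\rho$ and $1/m\le r\le\rho$.*

*(c) There is a split $Z$ such that, for $|\theta|\le\rho$ and $\eta\in(0,1]$,*
$$\Big|L(\theta)-\theta^TG+\frac m2\theta^TJ\theta\Big|\le(\eta+C|\theta|)m|\theta|^2+C_\eta Z/m.\tag{7}$$

*Proof.* (a) Extend $\theta\mapsto\ell_\theta(x)$ to $\mathbb R^D$ with the same Lipschitz constant. By the two inequalities above, $\zeta_j=2^{-j}\sup_{|\theta|\le2^j/\sqrt m}|L-mM|$ is moderate uniformly in $j\ge0$. Hence so is $\zeta'=\sum_j2^{-j/2}\zeta_j$, and
$$|L(\theta)-mM(\theta)|\le C\zeta'(1+\sqrt m|\theta|)^{3/2}.$$
By (A3) and compactness, $-C|\theta|^2\le M(\theta)\le-c|\theta|^2$ on $\Theta$. Young's inequality gives (a) with $\zeta=C(1+\zeta')^4$.

(b) For $u,v\in t+B_{4r}$, let $g=\ell_u-\ell_v-(u-v)^T\dot\ell_t$. Then $|g|\le2H|u-v|$. By (A2) and (6), $P(H^j|g|)\le C_jr|u-v|$. Thus $P|g|^p\le C_pr|u-v|^p$. Since $mr\ge1$, Rosenthal's inequality gives
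$$\|\mathcal R_t(h)-\mathcal R_t(h')\|_p\le C_p\sqrt{mr}\,|h-h'|.$$
The same bound holds for the centered sum over either half of the subset. Apply Kolmogorov's inequality to each half.

(c) Let $Z_0=\sum_j2^{-j/4}A(0,r_j)$. Using the smallest $j$ with $|\theta|\le3r_j$, we get
$$|\mathcal R_0(\theta)|\le Z_0(1+m|\theta|)^{7/4}/m\le\eta m|\theta|^2+C_\eta(1+Z_0)^8/m.$$
The variable $Z=(1+Z_0)^8$ is split. Expanding $M$ gives (7). ∎

Since $L(\hat\theta)\ge0$, part (a) shows that $\sqrt m|\hat\theta|$ is moderate. Let $\Omega=\{\zeta\le c_0m\}$ for a small $c_0>0$. Then $\Omega^c$ is negligible, and on $\Omega$,
$$|\hat\theta|\le\rho/2,\qquad -Cm|\theta|^2\le L(\theta)-L(\hat\theta)\le L(\theta)\le-cm|\theta|^2\quad\text{for }|\theta|\ge\rho/2.\tag{8}$$

Put $\tilde\theta=J^{-1}G/m$, so that $\sqrt m|\tilde\theta|$ is moderate. Comparing $L(\hat\theta)$ with $L(\tilde\theta)$ in (7) gives $\sqrt m(\hat\theta-\tilde\theta)\to0$ in probability. By uniform integrability,
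$$m\,\mathbb E|\hat\theta-\tilde\theta|^2\to0.\tag{9}$$

**Lemma S.2** *Let $\phi_V$ be the $\mathcal N(0,V)$ density.*

*(a) If $Y$ is split, $|t|\le2\rho$, $s\ge1$ and $x>0$, then $\Pr\{|G(t)|\le s,\ Y>x\}\le C_p(s/\sqrt m)^Dx^{-p}$.*

*(b) There is a constant $s_0$ such that $\Pr(|G|\le s)\ge c(s/\sqrt m)^D$ for $s_0\le s\le\sqrt m$.*

*(c) If $s\to\infty$ and $s/\sqrt m\to0$, then $(\sqrt m/s)^D\Pr(G\in sF)\to\phi_V(0)\operatorname{vol}(F)$ for every bounded Borel set $F$ with null boundary.*

*Proof.* Let $\varphi_t$ be the characteristic function of $\dot\ell_t$. By symmetrization and (6),
$$1-|\varphi_t(u)|^2\ge u^T\operatorname{Cov}(\dot\ell_t)u-C|u|^4.$$
Also $\operatorname{Cov}(\dot\ell_t)\to V$ as $t\to0$. Hence $|\varphi_t(u)|\le e^{-c|u|^2}$ for $|u|\le c$, uniformly in $|t|\le2\rho$.

Let $\chi$ be a fixed random vector, independent of the data, whose characteristic function vanishes outside that ball. Let $G'$ be a sum of at least $m/3$ independent copies of $\dot\ell_t$. By Fourier inversion, $G'+\chi$ has density at most $Cm^{-D/2}$. Since $\Pr(|\chi|\le C)\ge1/2$,
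$$\sup_z\Pr(|G'-z|\le s)\le C(s/\sqrt m)^D\qquad(s\ge1).\tag{10}$$

For (a), one of the two variables bounding $Y$ must exceed $x/2$. Condition on its half of the data and apply (10) to the other half. Then use Markov's inequality.

For (b) and (c), Fourier inversion and dominated convergence show that the density of $(G+\chi)/\sqrt m$ converges uniformly to $\phi_V$. Let $F^{+}$ and $F^{-}$ be the $\epsilon$-enlargement and $\epsilon$-interior of $F$. Independence and (10) give
$$\Pr(G\in sF)\Pr(|\chi|\le\epsilon s)\le\Pr(G+\chi\in sF^+),$$
$$\Pr(G+\chi\in sF^-)\le\Pr(G\in sF)+C_F(s/\sqrt m)^D\Pr(|\chi|>\epsilon s).$$
The second line with $F=B_1$ and $\epsilon=1/2$ proves (b). Taking limits in both lines and then letting $\epsilon\downarrow0$ proves (c). ∎

### S.2 Subset posteriors

**Proof of Lemma 3.2.** Work first on $\Omega$. Let $t_j$ be a point of the lattice $(r_j/\sqrt D)\mathbb Z^D$ nearest to $\hat\theta$, with a fixed rule for ties. Then $|t_j-\hat\theta|\le r_j/2$. Put $A_j=A(t_j,r_j)$.

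A step of length $r_j$ from $\hat\theta$ in the direction of $G(t_j)$ cannot increase $L$. Therefore $r_j|G(t_j)|\le Cmr_j^2+2\sqrt m\,r_j^{3/2}A_j$, and so
$$|G(t_j)|\le Cmr_j(1+A_j).\tag{11}$$

We claim that $A_j1_\Omega$ is moderate. For $x\ge1$, on $\{\sqrt m|\hat\theta|\le x\}$ there are at most $C\{1+x/(\sqrt m\,r_j)\}^D$ possible values of $t_j$. By (11) and Lemmas S.1(b) and S.2(a),
$$\Pr\{\Omega,\ \sqrt m|\hat\theta|\le x,\ x<A_j\le2x\}\le C_p\Big(1+\frac x{\sqrt m\,r_j}\Big)^D\min\{1,(\sqrt m\,r_jx)^D\}\,x^{-p}\le C_px^{2D-p}.$$
Add $\Pr(\sqrt m|\hat\theta|>x)\le C_px^{-p}$ and sum over dyadic $x$ to prove the claim. Consequently $Q1_\Omega$ is moderate, where $Q=1+\sum_j2^{-j/4}A_j$.

Write $Y=L-mM$ and $S_j=G(t_j)-m\nabla M(t_j)$. For $|h|\le3r_j$,
$$|Y(\hat\theta+h)-Y(\hat\theta)-h^TS_j|\le2\sqrt m\,r_j^{3/2}A_j.\tag{12}$$
Comparing consecutive scales gives $|S_{j+1}-S_j|\le C2^{j/2}(A_j+A_{j+1})$. By (11), $|S_0+m\nabla M(\hat\theta)|\le CQ$. Hence $|S_j+m\nabla M(\hat\theta)|\le C2^{3j/4}Q$.

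For $|h|\le\rho$, apply (12) with the smallest admissible $j$:
$$\big|L(\hat\theta+h)-L(\hat\theta)-m\{M(\hat\theta+h)-M(\hat\theta)-h^T\nabla M(\hat\theta)\}\big|\le CQ(1+m|h|)^{7/4}/m.$$
Young's inequality and (A3) give (2) with $\xi=Q^8$. In this range the constant $C$ in (2) depends only on the Lipschitz constant of $\nabla^2M$. Taking $\eta$ and $\rho$ small therefore gives (3).

For $|h|>\rho$, both bounds follow from (8) after changing constants. On $\Omega^c$, they follow from Lemma S.1(a) with $\xi=m(\zeta+m)$. The resulting $\xi$ is moderate because $\Omega^c$ is negligible. ∎

**Proof of Proposition 3.1.** The posterior density of $u=\sqrt n(\theta-\hat\theta)$ is proportional to $\exp[K\{L(\theta)-L(\hat\theta)\}]\pi(\theta)$. On $\Omega$, bound its normalizing constant below by integrating over $|u|\le1$ and using (2). With (3), the density is then at most
$$\exp\{C(1+\xi K/m)-c|u|^2\}.\tag{13}$$
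Splitting the integral at $|u|^2=C'(1+\xi K/m)$, with $C'$ large, bounds the $p$-th moment of $|u|$ by $C_p(1+\xi K/m)^{p/2}$. Now $(1+K/m)/n=n^{-1}+m^{-2}$, the set $\Theta$ is bounded, and $\Omega^c$ is negligible. This proves the first claim.

If $K/m\to0$, then (2) and (A4) show that the unnormalized density converges to $\pi(0)e^{-u^TJu/2}$, uniformly on compact sets and in probability. The bound (3) controls the tails. So the density converges to that of $\mathcal N(0,J^{-1})$ in $L^1((1+|u|^2)du)$, and hence in $W_2$, in probability. The first claim with $p=4$ supplies uniform integrability. ∎

**Proof of Proposition 3.2.** In this proof set $\dot\ell_u=0$ for $|u|>2\rho$. Let $L',\hat\theta',\xi'$ be computed from $X_2,\dots,X_m$. Let $t$ and $t'$ be the points of the lattice $\mathcal L=(m\sqrt D)^{-1}\mathbb Z^D$ nearest to $\hat\theta$ and $\hat\theta'$. By exchangeability and (11) with $j=0$,
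$$\mathbb E\dot\ell_t(X_1)=m^{-1}\mathbb EG(t)=O(1/m).$$

By (3) for $L'$ and the optimality of $\hat\theta$ for $L$,
$$cm|\hat\theta-\hat\theta'|^2\le H(X_1)|\hat\theta-\hat\theta'|+C\xi'/m.$$
Thus $1+m|t-t'|\le CH(X_1)\xi'$. Outside a negligible event, both $t$ and $t'$ lie in $B_{2\rho}$, and then
$$|\dot\ell_t-\dot\ell_{t'}|(X_1)\le C\sum_{u\in\mathcal L\cap B_{2\rho}}\Big(\frac{H(X_1)\xi'}{1+m|u-t'|}\Big)^{D+2}|\dot\ell_u-\dot\ell_{t'}|(X_1).$$
The pair $(t',\xi')$ is independent of $X_1$. By (6), the conditional expectation of the right side is at most
$$Cm^{-1}(\xi')^{D+2}\sum_{u\in\mathcal L}(1+m|u-t'|)^{-D-1}\le Cm^{-1}(\xi')^{D+2}.$$
Therefore $\mathbb E\dot\ell_{t'}(X_1)=O(1/m)$.

By independence and (A3), this expectation also equals $-J\,\mathbb Et'+O(\mathbb E|t'|^2)$. Since $\mathbb E|t'|^2$ and $\mathbb E|t'-\hat\theta|$ are both $O(1/m)$, the proposition follows. ∎

### S.3 Barycenters

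**Proof of Lemma 3.1.** Let $b_k=\operatorname{mean}\nu_k$, with average $\bar b$. By (1) and $|\bar b-\bar z|^2\le K^{-1}\sum_k|b_k-z_k|^2$,
$$\sum_kW_2^2(\nu_k',\gamma+\bar z)\le\sum_kW_2^2(\nu_k,\gamma+z_k).$$
Minkowski's inequality gives the first claim.

By (1) again, $\sum_kW_2^2(\nu,\nu_k)$ and $\sum_kW_2^2(\nu,\nu_k')$ differ by the constant $\sum_k|b_k-\bar b|^2$. So $\nu^*$ minimizes $\{K^{-1}\sum_kW_2^2(\nu,\nu'_k)\}^{1/2}$ over $\mathcal C$. By the first claim, this function of $\nu$ is everywhere within $\Delta$ of $W_2(\nu,\mu)$. ∎

Let $\hat\theta_k$ be the maximizer for subset $k$. Put $\bar\theta=K^{-1}\sum_k\hat\theta_k$ and $\theta^*=J^{-1}n^{-1}\sum_{i\le n}\dot\ell_0(X_i)$. We apply Lemma 3.1 in three ways, each with either $\nu_k=\Pi^{(k)}$ or $\nu_k=\widehat\Pi^{(k)}$.

**(I)** Take $\gamma=\mu=\delta_0$ and $z_k=\hat\theta_k$. Independence gives $\mathbb E|\bar\theta|^2\le|\mathbb E\hat\theta|^2+\mathbb E|\hat\theta|^2/K$. Propositions 3.1 and 3.2 then give
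$$\mathbb E\Delta^2\le C(n^{-1}+m^{-2}).$$

**(II)** Let $K=o(m)$, and let $N\to\infty$ in the empirical case. Take $\gamma=\mathcal N(0,(nJ)^{-1})$, $\mu=\Pi_n$ and $z_k=\hat\theta_k$. We show that $n\,\mathbb E\Delta^2\to0$.

Proposition 3.1 handles the first term of $\Delta$. In the empirical case, also couple each draw optimally with a Gaussian draw. Then use that the empirical measure of $N$ draws from $\mathcal N(0,J^{-1})$ converges to that law in mean squared $W_2$.

For the second term, Proposition 3.2 and (9) give
$$n\,\mathbb E|\bar\theta-\theta^*|^2\le n|\mathbb E\hat\theta|^2+m\,\mathbb E|\hat\theta-\tilde\theta|^2\to0.$$
Proposition 3.1 and (9), applied with $K=1$, give
$$n\,\mathbb EW_2^2(\Pi_n,\gamma+\theta^*)\to0.\tag{14}$$

**(III)** Take $\gamma=\mu=\delta_0$ and $z_k=0$. Then $\Delta^2$ is the average of the $K$ independent variables $\int|\theta|^2d\nu_k$. By Proposition 3.1, each has $L^4$ norm at most $C/m$. So $\mathbb E\Delta^2\le C/m$ and
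$$\mathbb E(\Delta^2-\mathbb E\Delta^2)^4\le CK^{-2}m^{-4}\le Cn^{-2}.$$
By the Borel–Cantelli lemma, $\Delta\to0$ almost surely when $m\to\infty$.

**Proof of Theorem 3.1 and Corollary 3.1.** For $\mathcal C=\mathcal P_2(\Theta)$, the infimum in Lemma 3.1 is zero. For $\mathcal C=\mathcal P_2(\mathcal S')$, it is at most $\Delta$, because every $\nu_k'$ is feasible. Apply (I)–(III). ∎

### S.4 Proof of Theorem 3.2

Let $d=\operatorname{dist}(0,\mathcal S)$. By Lemma 3.1 and (I),
$$\big\|W_2(\widehat\Pi_n,\delta_0)-d\big\|_2\le C(n^{-1/2}+m^{-1}).\tag{15}$$
For the choice (III) we have $d\le\Delta$, which proves strong consistency. It remains to study $d$.

**Lemma S.3** *Let $\max(n^{-1/2},m^{-1})\le a\le m^{-1/2}$ and $R\ge R_0$, where $R_0$ is a large constant. Call a subset $(a,R)$-good if $\Omega$ holds, $|G|\le Rma$, and $Z\le R$. This event has probability at least $c\min\{1,(R\sqrt m\,a)^D\}$, with $c$ independent of $R$. On it, the posterior density $f$ of $u=\sqrt n\,\theta$ satisfies*
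$$\exp(-C_Rna^2-C|u|^2)\,1\{|u|\le\rho\sqrt n\}\le f(u)\le\exp(C_Rna^2-c|u|^2).$$

*Proof.* Put $s=\min(Rma,\sqrt m)$. By Lemma S.2(a) and (b), the probability is at least $(c-C/R)(s/\sqrt m)^D-\Pr(\Omega^c)$. This gives the first claim.

On the event, (7), (8) and $1/m\le ma^2$ give $KL(\theta)\le C_Rna^2-cn|\theta|^2$ on $\Theta$. They also give $KL(\theta)\ge-C_Rna^2-Cn|\theta|^2$ on $B_\rho$. Normalize, using (A4) and $na^2\ge1$. ∎

**Part (a).** An $(a,R_0)$-good subset gives mass at least $1/2$ to $B_{C_1a}$, for a constant $C_1$. Thus $p(r)=\Pr(|\theta_{11}|\le r)$ satisfies
$$p(r)\ge c(\sqrt m\,r)^D\qquad\text{for }C_1\max(n^{-1/2},m^{-1})\le r\le C_1m^{-1/2}.$$
Using only the first draw from each subset, $\Pr(d>r)\le\{1-p(r)\}^K$. Integrating below, within, and above this range of $r$ gives
$$\mathbb Ed^2\le C(n^{-1}+m^{-2})+\int_0^\infty2re^{-cK(\sqrt m\,r)^D}dr+(1-c)^{K-1}\mathbb E|\theta_{11}|^2.$$
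Since $\mathbb E|\theta_{11}|^2\le C/m$, the last two terms are at most $Ca_n^2$. Now use (15).

**Part (b).** Put $a=a_n$, $\kappa=na^2=K^{1-2/D}$, and $y=J^{-1}G/(ma)$. The hypotheses give
$$\kappa\to\infty,\qquad ma\to\infty,\qquad(\sqrt m\,a)^D=1/K,\qquad K\Pr(\Omega^c)\to0.$$
By (15), $W_2(\widehat\Pi_n,\delta_0)=d+o_P(a)$. The limit in (4) is continuous in $x$, so it suffices to prove it for $d$.

Let $q=1-\{1-\Pi^{(1)}(B_{xa})\}^N$ be the conditional probability that the first subset has a draw in $B_{xa}$. Since $\Pr(d>xa)=(1-\mathbb Eq)^K$, we must show
$$K\,\mathbb Eq\to\lambda\operatorname{vol}(B_x+E_\tau).\tag{16}$$
By Lemma S.2(c) with $s=ma$, for bounded $F$ with null boundary,
$$K\Pr(y\in F)\to\lambda\operatorname{vol}(F).\tag{17}$$
Fix a large $R$, depending on $x$ and $\tau$, such that $B_x+E_\tau\subset B_{R/2}$.

*Subsets with $|y|>R$.* Lemma S.2(a), applied on dyadic shells, gives
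$$K\Pr(|y|>R,\ Z>ma|y|)\le C\sum_{i\ge0}(2^iR)^D(2^iRma)^{-D-1}\to0.$$
Suppose instead that $Z\le ma|y|$, and put $z=aG/|G|$. For $\theta\in B_{xa}$, (7) gives
$$L(\theta+z)-L(\theta)\ge ma^2\{c|y|-C_x-C|y|/(ma)\}\ge(\tau+1)ma^2$$
when $R$ and $m$ are large. The prior density is bounded above and below near zero, so $\Pi^{(1)}(B_{xa})\le Ce^{-(\tau+1)\kappa}$. These subsets contribute at most $CKNe^{-(\tau+1)\kappa}\to0$ to $K\,\mathbb Eq$.

*Subsets with $|y|\le R$.* By Lemma S.2(a), $K\Pr(|y|\le R,\ Z>ma)\to0$. We may therefore restrict to the event
$$\mathcal E=\Omega\cap\{|y|\le R,\ Z\le ma\}.$$
On $\mathcal E$, (7) gives $KL(av)/\kappa=v^TJy-\frac12v^TJv+o(1)$, uniformly for bounded $v$. With (8), it also gives $KL(av)/\kappa\le C_R-c|v|^2$ whenever $av\in\Theta$. Hence $\kappa^{-1}\log\int e^{KL(av)}\pi(av)\,dv=\frac12y^TJy+o(1)$. The posterior density of $v=\theta/a$ is thus
$$\exp\big[-\kappa\{\tfrac12(v-y)^TJ(v-y)+o(1)\}\big],\tag{18}$$
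uniformly on $\mathcal E$ and for bounded $v$. It is everywhere at most $\exp\{\kappa(C_R-c|v|^2)\}$.

Let $I(y)=\frac12\min_{|v|\le x}(v-y)^TJ(v-y)$, so that $\{I\le\tau\}=B_x+E_\tau$. By (18),
$$N\,\Pi^{(1)}(B_{xa})=\exp[\kappa\{\tau-I(y)+o(1)\}].$$
So $q\to0$ uniformly for $y$ in compact sets disjoint from $B_x+E_\tau$.

Next, $q\to1$ uniformly on compact subsets of the interior of $B_x+E_\tau$. For $\tau>0$, this holds because $I$ is convex with minimum zero, so $I<\tau$ on the interior. For $\tau=0$, we have $|y|<x$, and (18) with the tail bound gives $\Pi^{(1)}(B_{xa})\to1$. The boundary of a convex set is null, so (17) proves (16).

Finally, let $\tau=0$, and let $d_k$ be the distance from zero to the draws of subset $k$. By (16), the independent points $d_k/a$ converge to a Poisson process with continuous mean function $\lambda\operatorname{vol}(B_x)$. For the two smallest distances, $(d_{(2)}^2-d_{(1)}^2)/a^2$ therefore has an almost surely positive limit in law. The mass that $\widehat\Pi_n$ puts outside the nearest subset is at most
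$$\frac{W_2^2(\widehat\Pi_n,\delta_0)-d^2}{d_{(2)}^2-d_{(1)}^2}=o_P(1).\qquad∎$$

### S.5 Proof of Theorem 3.3

The best error attainable on $\mathcal S$ is
$$\omega_n:=\inf_{\nu\in\mathcal P_2(\mathcal S)}\sqrt n\,W_2(\nu,\Pi_n)=\Big\{n\int\operatorname{dist}^2(\theta,\mathcal S)\,d\Pi_n\Big\}^{1/2}.$$
If $N\to\infty$, Lemma 3.1 and (II) give $\sqrt n\,W_2(\widehat\Pi_n,\Pi_n)=\omega_n+o_P(1)$.

The distance to a set is 1-Lipschitz. By (14), the law of $\sqrt n\,\theta$ under $\Pi_n$ is within $o_P(1)$ in $W_2$ of $\mathcal N(\sqrt n\,\theta^*,J^{-1})$, whose center is tight. It follows that $\omega_n\to0$ in probability if and only if:

> **(F)** Every fixed open ball in $\mathbb R^D$ meets $\sqrt n\,\mathcal S$ with probability tending to one.

Indeed, (F) says that $\operatorname{dist}(u,\sqrt n\,\mathcal S)\to0$ uniformly on compact sets, in probability. The bound $\operatorname{dist}(u,\sqrt n\,\mathcal S)\le|u|+o_P(1)$ then controls the tails. Conversely, if a ball is missed, the distance is bounded below on the concentric ball of half the radius, whose Gaussian mass is bounded below in probability. The same equivalence holds after restriction to any sequence of events.

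**Part (b).** We have $W_2(\widehat\Pi_n,\Pi_n)\ge d-O_P(n^{-1/2})$ and $\sqrt n\,a_n\to\infty$. Apply Theorem 3.2(b) and let $x\downarrow0$. The upper limit of the probability in question is at most $1-\exp\{-\lambda\operatorname{vol}(E_\tau)\}$. This settles $\tau=0$.

For $0<\tau'<\tau$, consider the event that some subset satisfies $\mathcal E$ and has $y\in E_{\tau'}$. By (17), its probability tends to $1-\exp\{-\lambda\operatorname{vol}(E_{\tau'})\}$. Since $v=\sqrt n\,\theta/\sqrt\kappa$, (18) shows that this subset gives $\sqrt n\,\theta$ probability at least $e^{-\kappa(\tau'+o(1))}$ of lying in any fixed open ball. Multiplied by $N$, this diverges. Thus (F) holds on the event. Let $\tau'\uparrow\tau$, and note that
$$\lambda\operatorname{vol}(E_\tau)=\frac{\tau^{D/2}}{\Gamma(1+D/2)}\sqrt{\frac{\det J}{\det V}}.$$

**Part (a), sufficiency.** Take $a=\max(n^{-1/2},a_n)$. Then $na^2=\max(1,K^{1-2/D})$ and $K(\sqrt m\,a)^D\ge1$. Also $a\ge1/m$ eventually, because $K=o(m)$.

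By passing to subsequences, we may assume that $K$ either tends to infinity or is bounded. In the first case, Lemma S.3 shows that some subset is $(a,R)$-good with probability at least $1-e^{-c\min(K,R^D)}$. In the second, $ma\ge c\sqrt m$, so the first subset is good with probability arbitrarily close to one when $R$ and $m$ are large.

A good subset gives $\sqrt n\,\theta$ probability at least $ce^{-C_Rna^2}$ of lying in a given fixed open ball. By (5), $Ne^{-C_Rna^2}\to\infty$. Letting $R\to\infty$ proves (F). Since (5) also implies $N\to\infty$, sufficiency follows.

**Part (a), necessity.** Suppose that $\sqrt n\,W_2(\widehat\Pi_n,\Pi_n)\to0$ in probability and that (5) fails. Pass to a subsequence on which the ratio in (5) has a finite limit. If its denominator is unbounded, part (b) gives a contradiction along a further subsequence. Otherwise, we may assume that $N$ is constant.

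Given the data and the draws, glue optimal couplings to obtain $T\sim\widehat\Pi_n$ and $T_k\sim\widehat\Pi^{(k)}$. With $\bar T=K^{-1}\sum_kT_k$,
$$\frac1K\sum_k|T-T_k|^2=|T-\bar T|^2+\frac1K\sum_k|T_k-\bar T|^2.$$
Optimality of the LP forces $|T-\bar T|=\operatorname{dist}(\bar T,\mathcal S)$ almost surely.

Our supposition implies $\omega_n\to0$, and hence (F). By (I), $\sqrt n\,\bar T$ is bounded in $L^2$. Therefore $\sqrt n(T-\bar T)\to0$ in probability. So the conditional law of $\sqrt n(\bar T-\theta^*)$ converges weakly, in probability, to $\mathcal N(0,J^{-1})$. For the conditional covariance, lower semicontinuity and Fatou's lemma give
$$\liminf\ n\,\mathbb E\operatorname{tr}\operatorname{Cov}(\bar T)\ge\operatorname{tr}J^{-1}.$$
On the other hand, convexity and Proposition 3.1 give
$$n\,\mathbb E\operatorname{tr}\operatorname{Cov}(\bar T)\le n\,\mathbb E\operatorname{tr}\operatorname{Cov}(\widehat\Pi^{(1)})=(1-1/N)\{\operatorname{tr}J^{-1}+o(1)\}.$$
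This is a contradiction. ∎

### S.6 Proof of Proposition 4.1

Assumptions (A1)–(A4) hold with $H=x+e$ and $J=V=1$. Write $\langle\cdot\rangle$ for expectation under $\Pi^{(1)}$, $f$ for its density, and $\bar X$ for the subset mean. Integrating $f'(\theta)=n(\bar X-e^\theta)f(\theta)$ gives
$$\bar X-\langle e^\theta\rangle=\{f(1)-f(-1)\}/n.$$
On $\Omega\cap\{\xi\le m\}$, the right side is $O(e^{-cm})$ by (13), uniformly in $K$. The complement is negligible and the left side has bounded moments. Hence $\|\bar X-\langle e^\theta\rangle\|_2=O(m^{-2})$.

Since $\bar X$ has mean one and variance $1/m$, it follows that
$$\mathbb E\langle e^\theta\rangle=1+O(m^{-2}),\qquad\mathbb E\langle\theta^2\rangle\ge c\,\mathbb E(\langle e^\theta\rangle-1)^2\ge c/m.$$
Also $\mathbb E\langle\theta^2\rangle\le C/m$ by Proposition 3.1. On $[-1,1]$ we have $c\theta^2\le e^\theta-1-\theta\le C\theta^2$. Therefore $-C/m\le\mathbb E\langle\theta\rangle\le-c/m$.

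On an interval, the quantile function of the barycenter is the average of the subset quantile functions. Its mean is thus the average of the subset posterior means, which completes the proof. ∎
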